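# The best bin for random average shifted histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which partition of $\mathbb R^d$ should be used when histograms are averaged? We show that the smallest asymptotic risk of any average of histograms on data-independent partitions is approached by randomly shifting a single tiling. We then study the shape of its bin. Among convex bodies the risk constant is minimized exactly by ellipsoids. In the plane the regular hexagon is the best convex lattice tile, and no convex partition improves on it by more than 0.15% in sample size. Without convexity, intervals are optimal on the line. In dimension $d\ge5$, and only then, the optimal bins concentrate on the surface of a sphere, and the optimal constant has a closed form. As a consequence, the best efficiency of an averaged histogram relative to the Epanechnikov kernel is of order $\sqrt d\,(27/32)^{d/2}$.

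*Keywords:* Histogram; Density estimation; Average shifted histograms; Random tessellations; Bin shape; Random walks

## 1. Introduction

Averaging turns piecewise constant estimators into competitive smoothers. Examples are the average shifted histogram of Scott (1985), its random version *RASH* (Bourel et al., 2014), and forests on data-independent partitions (Arlot and Genuer, 2014; Mourtada et al., 2020; O'Reilly and Tran, 2024). Many such methods reach the kernel rate $n^{-4/(d+4)}$, so only their constants can separate them. These constants are known for particular schemes, such as regular grids (Scott, 1985) and Mondrian partitions (Cattaneo et al., 2023).

Bourel et al. (2014) try shifting several kinds of partition, and leave the multivariate theory open. We ask which partition is the best one to shift. For a single histogram, the leading variance term depends only on the volume of the bins. Round bins are then preferable, and Scott (1988) found hexagons slightly better than squares.

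Averaging changes the problem. Among bins of given volume, the ball has the least moment of inertia, which governs the bias. By Riesz's rearrangement inequality it also gives the *largest* variance. The only general bound we know is the one for all nonnegative kernels (Epanechnikov, 1969; Deheuvels, 1977), which does not use the fact that the kernel comes from histograms.

We reduce the question, for all data-independent partitions and all convex weights, to a variational problem for one probability law. We solve this problem over convex bodies in every dimension, and without restriction for $d=1$ and $d\ge5$. The resulting sharp constant exceeds Epanechnikov's bound by a factor exponential in $d$. The main step is a convexity property of the three-step random walk studied by Borwein et al. (2016).

Section 2 defines the estimators being compared, and Section 3 describes *RASH* with a general bin. The main results are in Section 4. Section 5 treats the plane and gives numerical efficiencies. The proofs are collected in the Appendix.

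## 2. Some density estimators

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$. Throughout, $f$ is uniformly continuous and belongs to the Sobolev space $H^2(\mathbb R^d)$. We write $\|\cdot\|$ for the $L^2$ norm, $|A|$ for volume and $\kappa_d$ for the volume of the unit ball. The characteristic function of a measure $p$ is $\varphi_p$.

### 2.1. Averaged histograms

Consider a random countable partition of $\mathbb R^d$ into Borel sets of finite positive volume, independent of the data. Let $B(x)$ be the bin containing $x$, and assume that $\mathbb 1\{y\in B(x)\}$ is jointly measurable. The corresponding *averaged histogram* is

$$\hat f_n(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad K(x,y)=\mathbb E\,\frac{\mathbb 1\{y\in B(x)\}}{|B(x)|}.$$

No stationarity is assumed, so every convex combination of histograms on fixed partitions is included. We say that the bins are *convex* if each of them is convex up to a null set.

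The location of the density relative to the partition is unknown. We therefore take the worst mean integrated squared error (MISE) over its translates:

$$r_n=\sup_{t\in\mathbb R^d}\mathbb E_{f(\cdot-t)}\big\|\hat f_n-f(\cdot-t)\big\|^2 .$$

For a stationary partition this is the ordinary MISE at $f$. By Jensen's inequality, the lower bounds below also hold for averages over finitely many randomly drawn partitions.

### 2.2. Kernel estimators

Take a symmetric probability density $k$ with covariance $\Sigma$ as kernel. Since $0\le1-\varphi_k(\xi)\le\xi^{\mathsf T}\Sigma\xi/2$, the MISE is at most

$$\tfrac14\|\operatorname{tr}(\Sigma\nabla^2f)\|^2+\|k\|^2/n. \tag{1}$$

The product $\|k\|^2\sqrt{\det\Sigma}$ does not depend on the bandwidth matrix. By scaling, for every $a>0$,

$$\inf_{\Sigma>0}\Big\{\tfrac14\|\operatorname{tr}(\Sigma\nabla^2f)\|^2+\frac a{\sqrt{\det\Sigma}}\Big\}=C(f)\,a^{4/(d+4)}. \tag{2}$$

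Here $C(f)>0$, because $\Sigma\mapsto\|\operatorname{tr}(\Sigma\nabla^2f)\|$ is a norm on symmetric matrices. The spherical Epanechnikov kernel gives the least value of the product, namely

$$E_d=\frac{2(d+2)}{\kappa_d\,(d+4)^{1+d/2}}.$$

## 3. The random average shifted histogram with a general bin

A *tile* is a bounded Borel set $A$ whose translates by some lattice $\mathcal L$ partition $\mathbb R^d$. The algorithm of Bourel et al. (2014), with uniform shifts, extends to any tile:

1. Draw $e_1,\dots,e_M$ independently and uniformly from a fundamental cell of $\mathcal L$.
2. For each $m$, build the histogram with bins $A+z+e_m$, $z\in\mathcal L$.
3. Return the mean of these histograms.

As $M\to\infty$ we obtain the averaged histogram with kernel $k_A(x)=|A\cap(A+x)|/|A|^2$, which we call $\mathrm{RASH}(A)$. For a fixed shape at scale $h\asymp n^{-1/(d+4)}$, stopping at $M$ shifts adds $O(h^2/M)$ to the MISE. This is negligible when $Mh^2\to\infty$ (compare Arlot and Genuer, 2014).

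For a probability law $p$ with finite second moments, set

$$R(p)=(2\pi)^{-d}\int|\varphi_p|^4,\qquad J(p)=R(p)\sqrt{\det(2\operatorname{Cov}p)},$$

with $J(p)=\infty$ if $R(p)=\infty$. The functional $J$ is invariant under invertible affine maps, and $R(p)<\infty$ forces $\operatorname{Cov}p$ to be invertible.

We write $R(A)$ and $J(A)$ when $p$ is uniform on $A$. Then $J(A)$ is the product of Section 2.2 for the kernel $k_A$. Finally, let $J_d=\inf_pJ(p)$, and let $\beta$ and $\sigma$ be the uniform laws on the unit ball and the unit sphere.

## 4. Asymptotic results

### 4.1. Reduction to a single bin

The law of $X$ is *star unimodal* if $t\mapsto t^d\,\mathbb E\chi(tX)$ is nondecreasing on $(0,\infty)$ for every bounded continuous $\chi\ge0$. This property is preserved by linear maps, mixtures and weak limits. It holds for the uniform law on a convex body containing the origin. It is equivalent to $X\overset{D}{=}U^{1/d}Z$ for some vector $Z$ and an independent $U$ uniform on $(0,1)$ (Olshen and Savage, 1970).

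**Proposition 1.** *Suppose that a sequence of averaged histograms has $L=\liminf n^{4/(d+4)}r_n<\infty$. Then $L\ge C(f)J(p)^{4/(d+4)}$ for some centered law $p$. If the bins are convex, $p$ can be taken star unimodal.*

Conversely, every law can be imitated by a tile.

**Lemma 1.** *If $J(p)<\infty$ and $\eta>0$, some tile $A$, which is a finite union of cubes, has $J(A)\le J(p)+\eta$.*

**Theorem 1** (*Optimal Risk*)**.** *Let $n\to\infty$.*

(i) *For a tile $A$, the infimum of $r_n$ over $\mathrm{RASH}(GA)$, with $G$ an invertible matrix, is asymptotic to $C(f)\,(J(A)/n)^{4/(d+4)}$.*

(ii) *The infimum of $r_n$ over all averaged histograms is asymptotic to $C(f)\,(J_d/n)^{4/(d+4)}$. So is the infimum over $\mathrm{RASH}(A)$ with $A$ ranging over all tiles.*

Thus $J$ is proportional to the sample size needed for a given small risk, whatever the density.

### 4.2. Convex bins

For $d\ge4$, the sum of three independent vectors with law $\sigma$ has a continuous density, which we write $g_d(|x|^2)$. The next lemma underlies both remaining theorems.

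**Lemma 2.** *For $d\ge4$ the function $g_d$ is nonincreasing on $[0,\infty)$ and strictly decreasing on $[0,1]$. For $d\ge5$ it is convex on $[0,\infty)$. For $d=4$ it is strictly concave near $1$.*

**Theorem 2** (*Convex Bins*)**.** *Let $d\ge1$.*

(i) *Every centered star unimodal law with finite second moments satisfies $J(p)\ge J(\beta)$. In particular $J(A)\ge J(\beta)$ for every convex body $A$, with equality if and only if $A$ is an ellipsoid.*

(ii) *Every sequence of averaged histograms with convex bins satisfies*
$$\liminf n^{4/(d+4)}r_n\ge C(f)J(\beta)^{4/(d+4)}.$$

**Remark 1.** If $L_A$ is the isotropic constant of $A$, then

$$J(A)=2^{d/2}L_A^d\cdot|A|^{-3}\int|A\cap(A+x)|^2dx.$$

Ellipsoids *maximize* the factor after the dot. Part (i) is therefore stronger than the classical fact that they minimize $L_A$.

### 4.3. Arbitrary bins

**Theorem 3** (*Optimal Bins*)**.**

(i) *If $d=1$, then $J_1=\sqrt{2/27}$, and the minimizers are the uniform laws on intervals.*

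(ii) *If $d\in\{2,3,4\}$, then $J_d<\min\{J(\beta),J(\sigma)\}$.*

(iii) *If $d\ge5$, the minimizers are the invertible affine images of $\sigma$, and*

$$J_d=\Big(\frac2d\Big)^{d/2}\frac{2^{d-3}\,\mathrm B(\frac d2-1,\,d-2)}{d\,\kappa_d\,\mathrm B(\frac12,\frac{d-1}2)^2}, \tag{3}$$

*where $\mathrm B$ is the beta function. If tiles $A_j$ have centroid $0$, covariance $I/d$ and $J(A_j)\to J_d$, then their uniform laws converge weakly to $\sigma$.*

From dimension five on, nearly optimal tiles must therefore be hollow.

**Corollary 1** (*High Dimensions*)**.** *As $d\to\infty$,*

$$\frac{E_d}{J_d}\sim\frac{64}{27e^2}\sqrt{\frac{2\pi d}3}\,\Big(\frac{27}{32}\Big)^{d/2}.$$

*The cube has $J=(\pi e/8)^{d/2+o(d)}J_d$, whereas some convex tiles have $J=e^{o(d)}J_d$.*

## 5. Comparisons

### 5.1. The two dimensional case

The convex tiles of the plane are the parallelograms and the centrally symmetric hexagons. Such a hexagon splits into three parallelograms. Let $\tau\in(0,1/27]$ be the product of their shares of its area, and put $\tau=0$ for a parallelogram.

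**Proposition 2.** *A convex planar tile $A$ satisfies*

$$J(A)=\frac2{27}\Big(1+\frac{3\tau}4\Big)\sqrt{1-2\tau}.$$

*The best are the affine images of the regular hexagon, with $J=185/(1458\sqrt3)$. The worst are the parallelograms.*

The square has $J\approx0.074074$ and the regular hexagon has $J\approx0.073258$. The bound of Theorem 2 is $J(\beta)=\frac1{2\pi}(1-\frac{16}{3\pi^2})\approx0.073151$. Hence no mixture of convex partitions, however irregular or randomly rotated, saves more than 0.15% of the sample compared with shifted hexagons.

### 5.2. Efficiencies

Table 1 gives $E_d/J$, evaluated from exact formulas. The cube has $J=(2/27)^{d/2}$. For the ball, $\kappa_dR(\beta)=d\int_0^2c(r)^2r^{d-1}dr$, where $c(r)$ is the fraction of the ball covered by a translate at distance $r$. For $d=1,\dots,5$ this equals

$$\tfrac23,\qquad1-\tfrac{16}{3\pi^2},\qquad\tfrac{34}{105},\qquad1-\tfrac{1024}{135\pi^2},\qquad\tfrac{502}{3003}.$$

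The unit-rate Mondrian kernel has covariance $I$ and squared norm $((4-4\log2)/3)^d$ (see Cattaneo et al., 2023).

**Table 1.** Efficiency relative to the Epanechnikov kernel. Bold values are optimal among all averaged histograms. The row for the ball bounds all schemes with convex bins.

| $d$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Mondrian | 0.656 | 0.423 | 0.269 | 0.169 | 0.106 | 0.010 |
| Cube | **0.986** | 0.955 | 0.913 | 0.866 | 0.814 | 0.560 |
| Ball | **0.986** | 0.967 | 0.942 | 0.911 | 0.878 | 0.691 |
| Sphere | 0 | 0 | 0.850 | 0.925 | **0.923** | **0.758** |

## 6. Conclusion

Asymptotically, shifting one tiling is as good as any other way of averaging data-independent histograms. On the line the regular grid cannot be improved, and in the plane hexagons leave almost nothing to other convex bins. In high dimensions cubes lose an exponential factor to the best bins, which in turn lose an exponential factor to the best nonnegative kernel.

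We have not determined $J_2$, $J_3$ or $J_4$. Balls do not tile for $d\ge2$, so the exact optimum over convex *partitions* also remains open there. Partitions fitted to the data are outside the scope of our bounds.

## Appendix

For a finite measure $k$, let $\|k\|$ be the $L^2$ norm of its density, or $\infty$ if it has none. This quantity is lower semicontinuous under vague convergence.

**Proof of Proposition 1.** Put $h=n^{-1/(d+4)}$ and pass to a subsequence along which $h^{-4}r_n\to L$.

*1. Averaging over the location.* Fix $n$. The kernel $K$ is symmetric and $\int K(x,y)dy=1$, so it acts as a contraction on $L^2$. The MISE at $f$ equals

$$\|Kf-f\|^2+\frac1n\iint K(x,y)^2f(y)\,dx\,dy-\frac1n\|Kf\|^2 .$$

Let $T$ be uniform on a cube $\Lambda$ and independent of the partition. Put $K_\Lambda(x,y)=\mathbb EK(T+x,T+y)$. Apply the last display to $f(\cdot-T)$ and use Jensen's inequality:

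$$r_n+\frac{\|f\|^2}n\ge\|K_\Lambda f-f\|^2+\frac1n\int\|K_\Lambda(y,y+\cdot)\|^2f(y)\,dy .$$

Let $\Lambda\uparrow\mathbb R^d$ along a sequence for which $K_\Lambda(0,\cdot)$ converges vaguely, to a measure $k_n$ of mass $1-\delta_n\le1$. The $L^1$ distance between $K_\Lambda(x,x+\cdot)$ and $K_\Lambda(0,\cdot)$ is at most $|\Lambda\triangle(\Lambda+x)|/|\Lambda|$. Hence $K_\Lambda(x,x+\cdot)\to k_n$ vaguely for every $x$. Since $f$ is continuous and vanishes at infinity, $K_\Lambda f(x)\to\int f(x+z)k_n(dz)$.

Let $\mu_n$ be the image of $k_n$ under $z\mapsto z/h$. Fatou's lemma, Plancherel's identity and $|1-\varphi_{k_n}|\ge1-\operatorname{Re}\varphi_{k_n}$ give

$$L+o(1)\ge(2\pi)^{-d}\!\int|\varphi_f(\xi)|^2\Big(\frac{\delta_n}{h^2}+\int\frac{1-\cos(h\,\xi\cdot z)}{h^2}\,\mu_n(dz)\Big)^2d\xi+\|\mu_n\|^2. \tag{4}$$

*2. Passing to the limit.* We have $|\varphi_f|\ge1/2$ on some ball around $0$. The integral of $1-\cos(\xi\cdot z)$ over that ball is at least a constant times $\min(|z|^2,1)$. So (4) and the Cauchy–Schwarz inequality give

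$$\delta_n=O(h^2),\qquad\int\min(|z|^2,h^{-2})\,\mu_n(dz)=O(1).$$

Along a further subsequence, $\mu_n$ converges weakly to a probability law $\mu$ with a finite second moment matrix $\Sigma$. The nonnegative functions $h^{-2}(1-\cos(h\,\xi\cdot z))$ converge to $(\xi\cdot z)^2/2$, locally uniformly in $z$. Fatou's lemma in (4) yields

$$L\ge\tfrac14\|\operatorname{tr}(\Sigma\nabla^2f)\|^2+\|\mu\|^2. \tag{5}$$

*3. The form of $\mu$.* Given $T$ and the partition, draw $Y$ uniformly from $B(T)$. Then $Y-T$ has density $K_\Lambda(0,\cdot)$. Put $D=B(T)\cap\Lambda$. Let $Y'=Y$ if $Y\in\Lambda$, and otherwise draw $Y'$ uniformly from $D$. Given the partition and $D$, the points $T$ and $Y'$ are independent and uniform on $D$.

Take a sequence $(\chi_j)$ that is uniformly dense in the nonnegative continuous functions of compact support. If $\chi_j((Y-T)/h)\ne0$ and $T$ is far enough from $\partial\Lambda$, then $Y'=Y$. We can thus choose $\Lambda=\Lambda_n$ in the sequence of step 1 so large that

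$$\mathbb E\chi_j\big((Y'-T)/h\big)\ge\int\chi_j\,d\mu_n-1/n\qquad(j\le n).$$

Every vague limit of the laws of $(Y'-T)/h$ dominates the probability law $\mu$. These laws therefore converge weakly to $\mu$.

Let $P_n$ be the uniform law on the random set $(D-T)/h$. Its mean measure is the law of $(Y'-T)/h$, whose characteristic function is $\mathbb E|\varphi_{P_n}|^2$. Random probability measures with tight mean measures are tight (Sznitman, 1991, Proposition I.2.2 and its proof). So a subsequence of $P_n$ converges in distribution to a random law $P$, and $\varphi_\mu=\mathbb E|\varphi_P|^2$.

It follows that $P$ has finite second moments almost surely, and that $\Sigma=2\,\mathbb E\operatorname{Cov}P$. Let $P^\circ$ be $P$ translated to have mean zero, and put $p=\mathbb EP^\circ$. Then

$$2\operatorname{Cov}p=\Sigma,\qquad|\varphi_p|^2\le\mathbb E|\varphi_{P^\circ}|^2=\varphi_\mu .$$

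Hence $\|\mu\|^2\ge R(p)=J(p)/\sqrt{\det\Sigma}$. The first claim follows from (5) and (2).

*4. Convex bins.* In this case $P$ is almost surely a weak limit of uniform laws on convex bodies $C_j$. We claim that any such bodies are uniformly bounded.

By tightness, some ball $O$ of center $0$ and radius $\rho$ contains half the volume of each $C_j$. Let $x\in C_j$ and $0\le\lambda\le1/2$. The set $(1-\lambda)(C_j\cap O)+\lambda x$ lies in $C_j$ and has volume at least $2^{-d-1}|C_j|$. Two such sets are disjoint when their parameters differ by more than $2\rho/|x|$. This bounds $|x|$.

The centroids of the $C_j$ therefore converge to the mean of $P$. Thus $P^\circ$ is star unimodal, and so is $p$. □

**Proof of Lemma 1.** Convolution with a narrow Gaussian does not increase $R$ and changes the covariance arbitrarily little. So we may assume that $p$ has a bounded density. Since $(2\pi)^{-d}\int|\varphi_u|^4\le\|u\|_{L^1}^2\|u\|^2$, the functional $J$ is continuous on densities in the norm of $L^2\cap L^1((1+|x|^2)dx)$. After approximation and scaling, we may assume

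$$p=\sum_{z\in\mathbb Z^d}\pi_z\mathbb 1_{z+[0,1)^d},$$

with finitely many nonzero $\pi_z$.

Cut $[0,1)^d$ into $m=N^d$ equal half-open cubes $c_1,\dots,c_m$. Draw $Z_1,\dots,Z_m$ independently from $(\pi_z)$, and set $A=\bigcup_i(c_i+Z_i)$. This set is a tile for $\mathbb Z^d$, with $|A|=1$ and $\mathbb E\mathbb 1_A=p$.

The difference $\varphi_{\mathbb 1_A}-\varphi_p$ is a sum of $m$ independent centered terms, each bounded by $2|\varphi_{\mathbb 1_{c_1}}|$. Therefore

$$\mathbb E\int|\varphi_{\mathbb 1_A}-\varphi_p|^4\le48m^2\int|\varphi_{\mathbb 1_{c_1}}|^4\le48(2\pi)^d/m.$$

The first and second moments of $\mathbb 1_A$ are unbiased for those of $p$ and have variance $O(1/m)$. Hence $J(A)\to J(p)$ in probability as $N\to\infty$. □

**Proof of Theorem 1.** The covariance $\Sigma$ of $k_{GA}$ ranges over all positive definite matrices, and $\|k_{GA}\|^2=J(A)/\sqrt{\det\Sigma}$. So (1) and (2) give the upper bound in (i).

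For the lower bound in (i), the measures $\mu_n$ in the proof of Proposition 1 are now linear images of $k_A$. Tightness bounds the matrices, so $\mu$ is also a linear image of $k_A$. The limiting matrix is invertible because $\|\mu\|<\infty$. Now apply (5) and (2).

In (ii), the lower bound is Proposition 1. The upper bound follows from (i) and Lemma 1. □

**Proof of Lemma 2.** Write $g=g_d$ and $\nu=d/2-1\ge1$.

*1. Elementary properties.* The inner product of two independent vectors with law $\sigma$ has density $(1-t^2)^{(d-3)/2}/\mathrm B(\frac12,\frac{d-1}2)$. So, for any $d\ge2$, the density of $\sigma*\sigma$ at radius $r<2$ is

$$u(r)=\frac{(1-r^2/4)^{(d-3)/2}}{d\,\kappa_d\,\mathrm B(\frac12,\frac{d-1}2)\,r}, \tag{6}$$

and $u(r)=0$ for $r\ge2$. For $d\ge4$ the function $u$ is nonincreasing, and $g(r^2)=\int u(|re_1-\theta|)\,\sigma(d\theta)$.

Thus $g>0$ on $[0,9)$ and $g=0$ on $[9,\infty)$. Each distance $|re_1-\theta|$ increases with $r\ge1$, so $g$ is nonincreasing on $[1,\infty)$. By Corollary 2.5 of Borwein et al. (2016), $g$ has $m$ continuous derivatives on $(0,\infty)$ whenever $m<d-2$. In particular it is $C^1$ there.

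*2. A differential equation.* Let $S$ be the sum of the three steps and $W_k=\mathbb E|S|^{2k}$. We use the recurrence of Borwein et al. (2016):

$$(k+1+2\nu)(k+1+3\nu)W_{k+1}-b_kW_k+9k(k+\nu)W_{k-1}=0, \tag{7}$$

where $b_k=10k^2+10(1+3\nu)k+3(1+2\nu)(1+3\nu)$.

For completeness, here is a derivation. The series $j(x)=\sum_k x^k/(k!(\nu+1)_k)$ is the moment generating function of $\sigma$ at radius $2\sqrt x$. Hence $j^3=\sum_kW_kx^k/(k!(\nu+1)_k)$. With $\vartheta=x\,d/dx$ we have $\vartheta(\vartheta+\nu)j=xj$. So the functions $y_i=j^{3-i}(\vartheta j)^i$ satisfy

$$(\vartheta+i\nu)y_i=(3-i)y_{i+1}+ixy_{i-1},\qquad0\le i\le3.$$

Eliminating $y_1,y_2,y_3$ gives

$$[(\vartheta+3\nu)(\vartheta+2\nu)-3x]\,[\vartheta(\vartheta+\nu)-3x]\,y_0=4(\vartheta+3\nu)\,x\vartheta y_0 .$$

Comparing coefficients of $x^{k+1}$ gives (7).

Now put $\rho(s)=(\nu-1)s+\nu+3$ and

$$\begin{aligned}a_2&=s(1-s)(9-s),\\a_1&=(1+\nu)(1-s)(9-s)+(2\nu-1)s(10-2s),\\a_0&=(2\nu-1)\rho.\end{aligned}$$

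The operator $\mathcal A\chi=s^{-\nu}[(a_2s^\nu\chi)''-(a_1s^\nu\chi)'+a_0s^\nu\chi]$ has polynomial coefficients, and

$$\mathcal As^k=(k+1+2\nu)(k+1+3\nu)s^{k+1}-b_ks^k+9k(k+\nu)s^{k-1}.$$

The density of $|S|^2$ is proportional to $s^\nu g(s)$. So (7) says that $\int_0^9s^\nu g\,\mathcal A\chi=0$ for polynomials $\chi$, and hence for all $\chi\in C^2[0,9]$. Therefore

$$a_2g''+a_1g'+a_0g=0 \tag{8}$$

in distributions on $(0,9)$, and classically on $(0,1)$ and $(1,9)$.

The Frobenius exponents of (8) at $s=0$ are $0$ and $-\nu$. Since $g$ is bounded, it is analytic at $0$. The exponents at $s=9$ are $0$ and $2\nu$. Since $g(9)=0$, to the left of $9$ it equals $(9-s)^{2\nu}$ times an analytic function that is positive at $9$.

*3. Monotonicity.* The function $w=s^{1+\nu}|(1-s)(9-s)|^{1-2\nu}$ satisfies $w'/w=a_1/a_2$. On $(0,1)$ we get $(wg')'=-wa_0g/a_2<0$. As $wg'\to0$ at $0$, we have $g'<0$ on $(0,1)$. With step 1, this proves the first claim.

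*4. Convexity.* Let $V=wa_2g''/a_0$. Divide (8) by $a_0$, differentiate and multiply by $w$. On both intervals,

$$V'=-wg'\Big[1+\Big(\frac{a_1}{a_0}\Big)'\Big]=\frac{-wg'}{2\nu-1}\Big[2(\nu-2)+\frac{4(\nu^2+7\nu-6)}{\rho^2}\Big]. \tag{9}$$

Let $d\ge6$, so that $\nu\ge2$ and $V'\ge0$. On $(0,1)$ we have $V(0+)=0$ and $a_2>0$, whence $g''\ge0$. On $(1,9)$ we have $a_2<0$, and the expansion at $9$ shows that $g''>0$ near $9$. Thus $V<0$ near $9$, hence throughout $(1,9)$, and $g''>0$ there.

Let $d=5$. The last bracket in (9) is $27/\rho^2-1$. It is positive on $(0,1)$, where $\rho<5$, so $g''\ge0$ there as before. Substitution shows that

$$y=-s^2+42s-105-105s^{1/2}+378s^{-1/2}-81s^{-3/2}$$

solves (8), with $y(9)=0$ and $y(1)=128$. The solutions on $(1,9)$ that vanish at $9$ form a one-dimensional space, so $g$ is a positive multiple of $y$ there. With $s=r^2$,

$$4r^7y''(s)=-8r^7+105r^4+1134r^2-1215 .$$

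By Descartes' rule this polynomial has at most two positive roots. It is negative at $0$, equals $16$ at $1$, and vanishes at $3$. It is therefore positive on $(1,3)$.

In both cases $g$ is $C^1$ with $g''\ge0$ outside $\{1,9\}$, so it is convex.

*5. The case $d=4$.* Here (9) reads

$$(s^3g'')'=\frac{6s^2g'}{(1-s)(9-s)} .$$

We must have $8g'(1)+4g(1)=0$, since otherwise (8) would make $g'$ unbounded near $1$. Thus $g'(1)<0$. Integrating the last display shows that $g''\to-\infty$ on both sides of $1$. As $g$ is $C^1$, it is strictly concave near $1$. □

**Proof of Theorem 2.** Let $\lambda$ be a symmetric law with $\varphi_\lambda^3$ integrable, and let $q$ be the continuous density of $\lambda*\lambda*\lambda$. For complex $z$ and real $b$, strict convexity gives $|z|^4\ge b^4+4b^3(\operatorname{Re}z-b)$, with equality only at $z=b$. By Fourier inversion,

$$R(p)-R(\lambda)\ge4\Big(\int q\,dp-\int q\,d\lambda\Big), \tag{10}$$

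with equality only if $p=\lambda$. When $R(p)<\infty$, the right side is also the derivative of $R((1-\varepsilon)\lambda+\varepsilon p)$ at $\varepsilon=0$.

Take $\lambda=\beta$ and write $q(x)=F(|x|^2)$. We claim that $F$ is convex. For $d=1$ this is seen from

$$F(s)=\frac{3-s}8\quad(s\le1),\qquad F(s)=\frac{(3-\sqrt s)_+^2}{16}\quad(s\ge1). \tag{11}$$

For $d\ge2$ we use the classical fact that $\beta$ is the projection of the uniform law on the unit sphere of $\mathbb R^{d+2}$. It gives $F(s)=\pi\int_s^\infty g_{d+2}$. By Lemma 2, $F$ is convex, and strictly convex on $[0,1]$.

Let $p$ be centered and star unimodal with $J(p)<\infty$. After a linear map, $\operatorname{Cov}p=\operatorname{Cov}\beta$. Represent $p$ as the law of $U^{1/d}Z$. Under $\beta$ the radius has the law of $U^{1/d}$, so $\mathbb E|Z|^2=1$. Jensen's inequality, conditionally on $U$, gives

$$\int q\,dp=\mathbb EF(U^{2/d}|Z|^2)\ge\mathbb EF(U^{2/d})=\int q\,d\beta .$$

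By (10), $J(p)\ge J(\beta)$, with equality only if $p=\beta$. This proves (i). Part (ii) follows from Proposition 1. □

**Proof of Theorem 3.** (i) Normalize $p$ to have mean $0$ and variance $1/3$. By (11), $q(x)\ge(3-x^2)/8$ everywhere, with equality on $[-1,1]$. Hence $\int q\,dp\ge\int q\,d\beta$, and (10) applies.

(ii) Strict convexity gives $F(d/(d+2))<\int q\,d\beta$. So the uniform law $p$ on a sufficiently thin spherical shell, with the same covariance as $\beta$, makes the right side of (10) negative. Mixing a little of $p$ into $\beta$ then lowers $J$, and $J_d<J(\beta)$.

For $d=2$, formula (6) gives $J(\sigma)=\infty$. For $d=3$ it gives

$$\kappa_3J(\sigma)=\tfrac16\big(\tfrac23\big)^{3/2}>\tfrac{34}{105}\big(\tfrac25\big)^{3/2}=\kappa_3J(\beta).$$

For $d\ge4$ we may take $\lambda=\sigma$ in (10), because $\varphi_\sigma(\xi)=O(|\xi|^{-(d-1)/2})$. When $d=4$, let $p$ be the equal mixture of the uniform laws on the spheres of squared radii $1\pm\eta$. It has the same covariance as $\sigma$. For small $\eta$, Lemma 2 makes the right side of (10) negative. Hence $J_4<J(\sigma)$.

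(iii) Normalize $p$ to have mean $0$ and covariance $I/d$. By Lemma 2 and Jensen's inequality,

$$\int g_d(|x|^2)\,p(dx)\ge g_d(1)=\int g_d(|x|^2)\,\sigma(dx).$$

So (10) gives $J(p)\ge J(\sigma)$, with equality only if $p=\sigma$. Integrating the square of (6) over $\mathbb R^d$ gives (3).

Finally, the uniform laws on the $A_j$ are tight. Any limit $p$ is centered, with $\operatorname{Cov}p\le I/d$ and $R(p)\le R(\sigma)$. Since $J(p)\ge J(\sigma)$, both inequalities are equalities, and $p=\sigma$. □

**Proof of Corollary 1.** Stirling's formula gives

$$\kappa_dR(\sigma)\sim\frac{27}{32}\sqrt{\frac3{2\pi d}}\Big(\frac{16}{27}\Big)^{d/2},\qquad\kappa_dE_d\sim2e^{-2}d^{-d/2},\qquad E_d^{2/d}\to\frac1{2\pi e}.$$

The first two claims follow.

For the last claim, $\varphi_\beta(\xi)=\mathbb E\varphi_\sigma(U^{1/d}\xi)$. Minkowski's inequality gives $R(\beta)\le(\mathbb EU^{-1/4})^4R(\sigma)$, so $J(\beta)\le(4/3)^4J_d$ for $d\ge5$.

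By a theorem of Poltyrev (see Zamir and Feder, 1996), there are lattices whose Voronoi cells $A_d$ satisfy

$$d^{-1}|A_d|^{-1-2/d}\int_{A_d}|x|^2dx\to\frac1{2\pi e}.$$

Balls have the same limit. Scale $A_d$ to volume $\kappa_d$. The arithmetic–geometric mean inequality gives $\det\operatorname{Cov}A_d\le e^{o(d)}\det\operatorname{Cov}\beta$. Riesz's rearrangement inequality gives $R(A_d)\le R(\beta)$. Hence $J(A_d)\le e^{o(d)}J_d$. □

**Proof of Proposition 2.** The formula holds for the square. By affine invariance, it remains to consider

$$A=\{(x,y):\ 2|x|\le\ell_1+\ell_3,\ \ 2|y|\le\ell_2+\ell_3,\ \ 2|x+y|\le\ell_1+\ell_2\}.$$

Its edge vectors are $v_1=(\ell_1,0)$, $v_2=(0,\ell_2)$ and $v_3=(-\ell_3,\ell_3)$. For $\{i,j,k\}=\{1,2,3\}$, the parallelogram spanned by $v_i,v_j$ has area $t_k=\ell_i\ell_j$ and center $\pm v_k/2$. Normalize so that $t_1+t_2+t_3=1$. Then $\tau=t_1t_2t_3$.

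Summing over the parallelograms gives $12\operatorname{Cov}A=\sum_k(1+2t_k)v_kv_k^{\mathsf T}$. By the Cauchy–Binet formula,

$$144\det\operatorname{Cov}A=\sum_kt_k^2(1+2t_i)(1+2t_j)=1-2\tau .$$

Next we compute $R(A)=\int k_A^2$. For $x,y\ge0$, put $a=\ell_1-x$ and $b=\ell_2-y$. Up to translation, $A\cap(A+(x,y))$ is defined like $A$, with $(a,b,\ell_3)$ in place of $(\ell_1,\ell_2,\ell_3)$. Its area is $ab+\ell_3(a+b)$ if $a,b\ge0$. It is $(a+\ell_3)_+(a+b)_+$ if $a<0$, and symmetrically if $b<0$. This quadrant therefore contributes

$$\frac{t_3^3}9+\frac{t_3^2(t_1+t_2)+t_3(t_1^2+t_2^2)}3+\frac\tau2+\psi_{13}+\psi_{23},$$

where $\psi_{ij}=\frac13\int_0^\infty(\ell_i-s)_+^3(\ell_j-s)_+^2\,ds$. Integration by parts gives $\psi_{ij}+\psi_{ji}=t_k^3/9$.

The lines $x=0$, $y=0$ and $x+y=0$ cut the plane into three pairs of opposite sectors. Permuting $(x,y,-x-y)$ preserves area and permutes the $\ell_i$. So the other sectors contribute the same expression with permuted indices, and

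$$R(A)=\frac49\sum_it_i^3+\frac43\sum_{i\ne j}t_i^2t_j+3\tau=\frac49+\frac\tau3 .$$

This proves the formula, which is strictly decreasing in $\tau$. The value $\tau=1/27$ occurs exactly when $\ell_1=\ell_2=\ell_3$. □
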